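# Goodness-of-Fit from the Mixed Sequence Alone: Minimax Rates for Finite-Memory Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing two independent Hawkes processes with a common triggering function gives another Hawkes process. Wei, Zhu, Zhang and Xie (2021) base a goodness-of-fit test on this fact, but their statistic still reads the source label of every event. We determine what any test can achieve when labels are partly or wholly lost. We consider stationary linear processes with a known finite memory, background rates in a fixed compact subset of $(0,\infty)$, and branching ratios bounded away from one.

Suppose each label is disclosed with probability $q$. Up to constants, a small $L^1$ difference $\epsilon$ between bounded $d$-bin triggering functions is uniformly detectable from a record of length $T$ if and only if $(\sqrt T+qT)\epsilon^2\gtrsim\sqrt d$. Erasing the labels therefore squares the required length, from $\sqrt d/\epsilon^2$ to $d/\epsilon^4$. Over Hölder balls of any smoothness $s>0$, the minimax separation rate is $(\sqrt T+qT)^{-2s/(4s+1)}$. The unlabelled rates are attained by one test that uses no bins, controls its level in finite samples, and adapts to $d$ and $s$ without a logarithmic loss.

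## 1 Introduction

Hawkes processes describe event data in which each occurrence raises the chance of further ones. The triggering function specifies this effect, so it is a natural target when checking a fitted model.

Wei et al. (2021) perform this check by comparing a real sequence with a sequence drawn from the model. They mix the two, observe that the result is a Hawkes process if the triggering functions agree, and derive a Generalized Score (GS) statistic from a piecewise constant approximation. The statistic uses the source of every past event.

Their observation, however, concerns only the mixed sequence. It suggests a stronger procedure, which discards the labels and asks whether what remains is a Hawkes process. Such a procedure would also apply when two sources are recorded on one channel. We ask how far the mixing idea can be taken in this direction.

There are two difficulties. (1) The unlabelled likelihood is a sum over all assignments of events to sources, and a lower bound must account for all of them. (2) The null hypothesis contains an unknown function, while the departure from it is only quadratic in the difference of the triggering functions. An error made in approximating the null can therefore hide the signal.

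**Contribution.** Under the finite-memory assumption and condition (A) of Section 2, we prove a lower bound for every test and every labelled fraction $q\in[0,1]$. We match it up to constants on bounded histogram classes and on Hölder balls. The two extreme cases are as follows.

| | All labels | No labels |
|---|---|---|
| Record length for $d$ bins and small distance $\epsilon$ | $\sqrt d/\epsilon^2$ | $d/\epsilon^4$ |
| Separation rate for smoothness $s$ | $T^{-2s/(4s+1)}$ | $T^{-s/(4s+1)}$ |
| Extra factor in length when $d\in\{2,4,\dots,2^J\}$ is unknown | at least of order $\sqrt{\log J}$ | constant |

Between these cases, labels improve the rate only once their number exceeds order $\sqrt T$, whatever the smoothness. The main tools are an exact distributional identity for the gaps of a Hawkes process, and an inequality showing that mixing different triggering functions violates this identity by a quadratic amount.

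**Related Work.** Xu et al. (2018) use superposition to help learn a common triggering function. Bonnet et al. (2024) study parametric identifiability and spectral estimation for an unlabelled Hawkes process with added Poisson noise. Kresin et al. (2026) and Jung and Lee (2026) use third-order features to separate Hawkes processes from processes with the same spectrum. Kling and Vetter (2024) and Baars et al. (2025) give asymptotic goodness-of-fit tests for parametric models. We know of no earlier nonparametric separation rate for unlabelled or partly labelled Hawkes superpositions.

The closest results concern other latent-variable models. Fourth-root rates in finite mixtures go back to Chen (1995), and Verzelen and Arias-Castro (2017) obtain dimension-dependent detection rates for Gaussian mixtures. Huang et al. (2018) show that detecting two hidden Markov states at constant separation needs a sample size linear in the alphabet. Ţifrea et al. (2023) show, for classification in Gaussian mixtures, that semi-supervised learning cannot beat both the supervised and unsupervised rates.

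The exponent at $q=1$ is the classical one of Ingster, and our lower bound uses his random-sign method (Ingster and Suslina, 2003). The squared overlap in that calculation also appears in community detection (Mossel et al., 2015). The labelled adaptation penalty follows Spokoiny (1996). We borrow regeneration at empty windows from Costa et al. (2020), unions of intervals as test sets from work such as Diakonikolas et al. (2015), and the cut norm from Guédon and Vershynin (2016).

## 2 Problem set-up

### 2.1 Mathematical background

Let $N_1,N_2$ be independent stationary Hawkes processes with conditional intensities
$$\lambda_z(t)=\mu_z+\sum_{t_i^{(z)}<t}\phi_z\big(t-t_i^{(z)}\big),\qquad z=1,2 .$$
Throughout, $\mu_z>0$, and $\phi_z\ge0$ vanishes outside $(0,1]$. Thus a known bound on the memory is the unit of time. Write
$$\Phi_z(t)=\int_0^t\phi_z,\qquad \alpha_z=\Phi_z(1)<1,\qquad \mu=\mu_1+\mu_2,\qquad \pi_z=\mu_z/\mu,\qquad \delta=\phi_1-\phi_2 .$$

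We use the cluster representation of Hawkes and Oakes (1974). Roots of $N_z$ form a Poisson process of rate $\mu_z$ on $\mathbb R$. Each event independently has a Poisson$(\alpha_z)$ number of children, at independent lags with density $\phi_z/\alpha_z$.

Uniform statements require
$$0<\mu_-\le\mu_1,\mu_2\le\mu_+,\qquad \alpha_1,\alpha_2\le\bar\alpha, \tag{A}$$
for fixed $\mu_\pm$ and $\bar\alpha\in(0,1)$. We also fix an error probability $\gamma\in(0,1/3)$. Positive constants $c,C$ may change between lines. They depend only on $\mu_\pm,\bar\alpha,\gamma$ and, where these appear, on $M$ and $s$.

### 2.2 Problem formulation

We observe $N=N_1+N_2$ on $[0,T]$. The source of each event is disclosed independently with known probability $q$. The backgrounds and triggering functions are unknown, and we test
$$H_0:\phi_1=\phi_2\qquad\text{versus}\qquad H_1:\|\delta\|_1\ge\epsilon .$$
A test *succeeds* on a class if both error probabilities are at most $\gamma$, uniformly over parameters in that class satisfying (A).

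**Definition 1** (Sign complexity). For $\delta\ne0$, let $D(\delta)$ be the least $d$ for which some $a:(0,1]\to\{-1,1\}$, constant on each piece of a partition into $d$ intervals, satisfies $\int a\delta\ge\frac34\|\delta\|_1$.

Let $P_d$ denote averaging over the bins $B_j=((j-1)/d,j/d]$. If $\|P_d\delta\|_1\ge\frac34\|\delta\|_1$, then $D(\delta)\le d$. In particular, $D(\delta)$ is always finite.

For $M\ge1$ we consider two classes of triggering functions bounded by $M$:

- $\mathcal G_d(M)$ consists of those that are constant on each $B_j$.
- $\mathcal H^s(M)$ consists of those whose derivative of order $s_0=\lceil s\rceil-1$ is Hölder on $(0,1]$, with exponent $s-s_0$ and constant $M$.

**Remark 1** (Labels). The GS test operates at $q=1$. A test that uses only the mixed sequence operates at $q=0$.

## 3 Proposed goodness-of-fit test

The test in this section uses no labels. It checks whether the effects of two events add up as they must in a single Hawkes process.

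**Step 1: Extract independent gaps.**

Call $t$ a *reset* if $N$ has an event at $t-1$ and none in $(t-1,t]$. Let $\tau_1<\tau_2<\cdots$ be the resets in $[1,\infty)$. Starting from $\tau_{3i-2}$, let $I_i$ be the waiting time for the next event, and let $U_i,V_i$ be the following two gaps. Let $Z_i$ be the source of that first event.

**Proposition 1** (Regeneration). *The vectors $(I_i,U_i,V_i,Z_i)$ are i.i.d., and the $i$th is determined by time $\tau_{3i+1}$. The variable $I_i$ is exponential with rate $\mu$ and independent of $(U_i,V_i,Z_i)$. Under (A), $\mathbb E\tau_k\le Ck$ for all $k\geq1$.*

**Step 2: Form a real and a synthetic observation.**

From five triples, define
$$X=\begin{cases}(U_1,\;V_1\wedge I_1),&U_2>U_1,\\ \dagger,&\text{otherwise,}\end{cases}\qquad
Y=\begin{cases}(U_3,\;U_4\wedge(U_5-U_3)),&U_5>U_3,\\ \dagger,&\text{otherwise.}\end{cases}$$
Here $\dagger$ is an extra point outside the plane. The variables $X$ and $Y$ are independent. Successive groups of five triples give i.i.d. copies $(X_i,Y_i)$.

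**Proposition 2** (Gap identity). *Under $H_0$, $X$ and $Y$ have the same law.*

To see the reason, condition on $U_1=u$. Under $H_0$, the hazard of $V_1\wedge I_1$ is
$$[\mu+\phi(v)]+[\mu+\phi(u+v)].$$
This is the hazard of a new first gap plus that of a first gap which has already lasted for time $u$. The condition $U_2>U_1$ balances the selection made in $Y$. Appendix A proves both propositions.

**Step 3: Compute the scan statistic.**

Let $\mathcal R_d$ consist of the sets
$$\{(u,v)\in A\times A':u+v\ge x\},$$
where $x\ge0$ and $A,A'\subset(0,\infty)$ are unions of at most $d$ intervals.

**Definition 2** (Scan statistic). For $\sigma\in\{-1,1\}^n$, put
$$\Lambda(\sigma)=\max_{d\ge1}\frac1{\sqrt{nd}}\max_{R\in\mathcal R_d}\Big|\sum_{i=1}^n\sigma_i\big(\mathbf 1_R(X_i)-\mathbf 1_R(Y_i)\big)\Big| .$$

> **Algorithm 1: Test on the mixed sequence**
>
> **Input:** event times on $[0,T]$, an integer $n\geq1$, and a level $\gamma$.
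>
> I. If $\tau_{15n+1}>T$, accept $H_0$.
>
> II. Otherwise form $(X_i,Y_i)$ for $i\le n$.
>
> III. Reject if the fraction of sign vectors with $\Lambda(\sigma)\ge\Lambda(1,\dots,1)$ is at most $\gamma$.

## 4 Theoretical Analysis

Let $\nu$ be the law of $X$ minus the law of $Y$, and put $\Gamma_d=\sup_{R\in\mathcal R_d}|\nu(R)|$. The following inequality needs neither smoothness nor boundedness of the triggering functions. It is proved in Appendix B.

**Lemma 1** (Quadratic signal). *Under (A), if $\delta\neq0$ and $d\ge D(\delta)$, then $\Gamma_d\ge c\|\delta\|_1^2$.*

**Theorem 1** (Level and power without labels).

*(i) For every $n$ and $T$, and every null parameter in the model of Section 2.1, Algorithm 1 rejects with probability at most $\gamma$.*

*(ii) Under (A), there are constants $c_0,C$ such that Algorithm 1 with $n=\lfloor c_0T\rfloor$ has power at least $1-\gamma$ whenever $\delta\ne0$ and*
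$$T\ge C\,D(\delta)/\|\delta\|_1^4 .$$

The proof is in Appendix C. The next theorem shows that this order cannot be improved near any nonzero triggering function, even if that function and both backgrounds are known. We read $1/0$ as infinity.

**Theorem 2** (Lower bound). *Fix a null parameter $(\mu_1,\mu_2,\phi_0)$ satisfying (A), with $\alpha_0=\int\phi_0>0$. There is $c>0$, depending also on $\alpha_0$, with the following property. Let $q\in[0,1]$, $d\ge2$, $0<\epsilon\le c$, and*
$$T\le c\min\Big\{\frac d{\epsilon^4},\frac{\sqrt d}{q\epsilon^2}\Big\}.$$
*Every test of level $\gamma$ at this null has power at most $2\gamma$ at some alternative with the same backgrounds and branching ratios, $\|\delta\|_1=\epsilon$, and $D(\delta)\le d$. The alternative satisfies $\phi_z\le2\phi_0$. If $\phi_0$ is constant on $(0,1]$, both $\phi_z$ are constant on the $d$ equal bins.*

The proof, in Appendix D, gives the tester the complete family tree of every cluster. Even with this information, the likelihood of a cluster with no disclosed label has no term linear in the perturbation.

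**Theorem 3** (Minimax rates). *Assume (A) and fix $M\ge1$. The following hold uniformly in $q\in[0,1]$.*

*(i) For $d\ge2$ and $0<\epsilon\le c$, the infimum $T^*$ of record lengths at which some test succeeds on $\mathcal G_d(M)$ satisfies*
$$T^*\asymp\min\Big\{\frac d{\epsilon^4},\frac{\sqrt d}{q\epsilon^2}\Big\}.$$

*(ii) For $s>0$ and $T\ge1$, the infimum $\epsilon^*$ of separations at which some test succeeds on $\mathcal H^s(M)$ satisfies*
$$\epsilon^*\asymp(\sqrt T+qT)^{-2s/(4s+1)} .$$

*At $q=0$, Algorithm 1 attains both rates without knowing $d$, $s$, $M$ or $\epsilon$.*

Appendix E gives the proof. The last assertion has no counterpart for the fully labelled rate.

**Proposition 3** (Adaptation with labels). *Let $q=1$. There are constants $c,J_0$ such that, if $J\ge J_0$, $T\ge1$, and*
$$\epsilon_j^2=c\sqrt{2^j\log J}\,/\,T,\qquad \epsilon_J\le c,$$
*then no test succeeds on $\mathcal G_{2^j}(M)$ at separation $\epsilon_j$ simultaneously for all $1\le j\le J$.*

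**Remark 2** (The GS power formula). For a fixed alternative and $T\to\infty$, Theorem 2 of Wei et al. (2021) uses a noncentral $\chi^2_d$ law. Its noncentrality is $T$ times the squared Euclidean distance between the vectors of bin heights. For our histogram alternatives with even $d$, this equals $Td\epsilon^2$. At $T=c\sqrt d/\epsilon^2$ it is $cd^{3/2}$, so the formula would predict power near one for large $d$. Theorem 2 above caps the worst-case power at $2\gamma$. No valid test can therefore attain that formula uniformly over local alternatives, even with all labels.

## 5 Examples and limitations

The following consequences assume (A) and use no labels.

**Exponential triggering functions.** If $\phi_z(t)=a_ze^{-\beta_zt}$ on $(0,1]$, then $\delta$ changes sign at most once. A record of length $C\|\delta\|_1^{-4}$ suffices, uniformly in the decay rates.

**Poisson contamination.** If $\phi_2=0$ and $\alpha_1>0$, then $D(\delta)=1$. A record of length $C\alpha_1^{-4}$ detects the added Poisson stream, whatever the shape of $\phi_1$.

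**Limitations.** We do not determine the sharp dependence on the constants in (A). Algorithm 1 waits for empty windows, so its constants grow exponentially with the event rate. It is not intended for the high background rates simulated by Wei et al. Infinite memory is not covered, and we report no simulations. The full scan is combinatorial; Appendix C gives a polynomial-time variant for the classes in Theorem 3.

## Appendix A. Mixing of two Hawkes processes after a reset

### A.1 Proof of Proposition 1: regeneration

View the labelled clusters as marks of a Poisson process of roots with rate $\mu$. Resets are stopping times for the filtration generated by the clusters rooted up to the present. Since all lags are at most one, no cluster rooted before a reset has an event after it.

By the strong Markov property, the process after a reset is an independent copy of $N^+$, the process formed by the clusters rooted after time zero. Each segment between resets contains an event. The $i$th vector is therefore a fixed function of the three segments between $\tau_{3i-2}$ and $\tau_{3i+1}$. Its first coordinate is the waiting time for a root. This proves the independence assertions, once we know that the resets are finite.

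Let $\tau_j^+$ be the resets of $N^+$, and put $\bar\tau=\mathbb E\tau_1^+$ and $\bar\lambda=\mu/(1-\bar\alpha)$. The number of clusters meeting a given unit window is Poisson with mean at most $\bar\lambda$. Thus the window is empty with probability at least $e^{-\bar\lambda}$.

Within each cycle, the window $(t-1,t]$ is empty exactly during the initial waiting time, whose mean is $1/\mu$. By the renewal-reward theorem, the long-run fraction of such times is $1/(\mu\bar\tau)$, interpreted as zero if $\bar\tau=\infty$. Bounded convergence gives $\bar\tau\le e^{\bar\lambda}/\mu$.

Finally, let $n_-$ count the events after zero whose roots precede zero. Each descends from an event in $(-1,0]$, so $\mathbb En_-\le\bar\lambda\bar\alpha/(1-\bar\alpha)$. All these events lie in $(0,n_-]$, again because lags are at most one. Since $\tau_j^+\ge j$, every $\tau_j^+$ with $j>n_-$ is a reset of $N$. Hence $\tau_k\le\tau^+_{n_-+k}$. As $n_-$ is independent of $N^+$,
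$$\mathbb E\tau_k\le(\mathbb En_-+k)\bar\tau\le Ck.\qquad\square$$

### A.2 Proof of Proposition 2: the gap identity

We compute $\nu$ for arbitrary $\phi_1,\phi_2$. Define
$$S_z(t)=e^{-\mu t-\Phi_z(t)},\qquad S=\sum_z\pi_zS_z,\qquad w_z=\frac{\pi_zS_z}{S},\qquad h=-\frac{S'}S=\mu+\sum_zw_z\phi_z,$$
and put $W(u,v)=S(u)S(v)S(u+v)$.

The first event has source $z$ with probability $\pi_z$, and $U$ then has survival function $S_z$. At lag $u$, a second event from source $z'$ has intensity $\mu_{z'}+\mathbf 1_{\{z'=z\}}\phi_z(u)$. Given these two events, the probability that $V>v$ is
$$e^{\mu v}\,\frac{S_z(u+v)}{S_z(u)}\,S_{z'}(v).$$
Summing over $z,z'$ gives, for $v\geq 0$,
$$\mathbb P(U\in du,V>v)=e^{\mu v}\sum_z\pi_zS_z(u+v)\big[\mu S(v)+\phi_z(u)S_z(v)\big]\,du .$$
The requirements $I_1>v$ and $U_2>u$ multiply this by $e^{-\mu v}S(u)$. Therefore
$$\mathbb P\big(X\in du\times(v,\infty)\big)=W(u,v)\Big[\mu+\sum_z\phi_z(u)\frac{w_z(u+v)w_z(v)}{\pi_z}\Big]du .$$
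Independence of $U_3,U_4,U_5$ gives $\mathbb P(Y\in du\times(v,\infty))=W(u,v)h(u)\,du$. Subtracting,
$$\nu\big(du\times(v,\infty)\big)=W(u,v)K(u,v)\,du,\qquad K(u,v)=\sum_z\phi_z(u)\Big[\frac{w_z(u+v)w_z(v)}{\pi_z}-w_z(u)\Big]. \tag{1}$$
Under $H_0$ we have $w_z\equiv\pi_z$, so $K=0$. The two laws agree on the plane, and hence also at $\dagger$. $\square$

## Appendix B. Proof of Lemma 1: quadratic signal

The leading part of $\nu$ is a weighted version of $\delta(u)[\delta(v)+\delta(u+v)]$. The remainder is controlled by the primitive of $\delta$, and we show that a large primitive is itself detectable.

Put
$$\epsilon=\|\delta\|_1,\qquad \Delta=\Phi_1-\Phi_2,\qquad y=w_1-\pi_1,\qquad \eta=\sup|y|,\qquad \chi=\frac{\phi_1}{\pi_1}+\frac{\phi_2}{\pi_2}.$$
By (A), each $\pi_z\ge c$ and $\|\chi\|_1\le C$. We have $w_1/w_2=(\pi_1/\pi_2)e^{-\Delta}$ and $|\Delta|\le1$, so also $w_z\geq c$. It follows that
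$$y(0)=0,\qquad y'=-w_1w_2\delta,\qquad \eta\le\epsilon\le2,\qquad |\Delta|\le C|y|,\qquad |w_1w_2-\pi_1\pi_2|\le\eta. \tag{2}$$
The function $y$ is constant on $[1,\infty)$. Substituting $w_1=\pi_1+y$ and $w_2=\pi_2-y$ into (1) gives
$$K(u,v)=\delta(u)\big[y(u+v)+y(v)-y(u)\big]+\chi(u)\,y(u+v)\,y(v). \tag{3}$$

**Step 1: Remove the weight $W$.** The function $1/S$ is continuous and increasing. On $[0,2]$ it can therefore be written as
$$1/S(t)=\int\mathbf 1_{\{t\ge x\}}\,\rho(dx),$$
where $\rho$ is a positive measure of mass $1/S(2)\le e^{2\mu+1}$. The class $\mathcal R_d$ is closed under intersection with $\{u\ge x\}$, $\{v\ge x\}$ and $\{u+v\ge x\}$. Applying the representation to the three factors of $1/W$ gives
$$\Big|\int_RW^{-1}\,d\nu\Big|\le C\Gamma_d\qquad\text{for }R\in\mathcal R_d,\ R\subset(0,1]^2. \tag{4}$$

For $0\le x\le1$, define
$$\kappa(x)=\int_0^xK(u,1)\,du=\int_{(0,x]\times(1,\infty)}\frac{\nu(du,dv)}{S(u)S(1)S(u+1)} .$$
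The same argument gives
$$|\kappa(x)|\le C\Gamma_1. \tag{5}$$

**Step 2: Control $y(1)$.** Let $g_z=e^{-\alpha_z}$, $\bar g=\sum_z\pi_zg_z$ and $f(g)=g^2\log g$. Then $w_z(1)=\pi_zg_z/\bar g$ and $\int_0^1(h-\mu)=-\log\bar g$. Formula (1) yields
$$\kappa(1)=\frac{\sum_z\pi_z\alpha_zg_z^2}{\bar g^2}+\log\bar g=-\frac{\sum_z\pi_zf(g_z)-f(\bar g)}{\bar g^2}.$$
Because $\alpha_z<1$, both $g_z$ lie in $[e^{-1},1]$, where $f''(g)=2\log g+3\ge1$. Also $y(1)=\pi_1\pi_2(g_1-g_2)/\bar g$. Hence
$$-\kappa(1)\ge\frac{\pi_1\pi_2(g_1-g_2)^2}{2\bar g^2}=\frac{y(1)^2}{2\pi_1\pi_2}\ge2y(1)^2. \tag{6}$$

**Step 3: Control $\eta$.** By (3),
$$\kappa(x)=2y(1)\Delta(x)-\int_0^x\delta y+y(1)^2\int_0^x\chi .$$
The last term is nonnegative. By (2), the middle term satisfies
$$-\int_0^x\delta y=\int_0^{y(x)}\frac{t\,dt}{(\pi_1+t)(\pi_2-t)}\ge2y(x)^2 .$$
Thus
$$\kappa(x)\ge2y(x)^2-C|y(1)|\,|y(x)|\ge y(x)^2-Cy(1)^2 .$$
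Together with (5) and (6), this proves
$$\eta^2\le C\Gamma_1\le C\Gamma_d. \tag{7}$$

**Step 4: Isolate the leading term.** For each $u$, the function $WK$ is locally absolutely continuous in $v$. By (1), $\nu$ has density $-\partial_v(WK)$ on $(0,1]^2$. Dividing this density by $W$ and using (2) and (3), we get
$$\big[h(v)+h(u+v)\big]K-\partial_vK=\pi_1\pi_2\,\delta(u)\big[\delta(v)+\delta(u+v)\big]+r(u,v), \tag{8}$$
where
$$\begin{aligned}|r(u,v)|\le{}&\eta\big(|\delta(u)|+\chi(u)\big)\big(|\delta(v)|+|\delta(u+v)|\big)\\&+\big(h(v)+h(u+v)\big)\big(3\eta|\delta(u)|+\eta^2\chi(u)\big).\end{aligned}$$
The integral of $h$ over any unit interval is at most $\mu+2$. Since $\eta\le\epsilon\le2$, it follows that
$$\iint_{(0,1]^2}|r|\le C\eta\epsilon. \tag{9}$$

**Step 5: Integrate against the sign pattern.** Take $a$ from Definition 1. Since $\delta$ vanishes beyond one,
$$\iint_{(0,1]^2}|\delta(u)\delta(u+v)|\,du\,dv=\iint_{u<t}|\delta(u)\delta(t)|\,du\,dt=\frac{\epsilon^2}2 .$$
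Consequently,
$$\iint_{(0,1]^2}a(u)a(v)\,\delta(u)\big[\delta(v)+\delta(u+v)\big]\,du\,dv\ge\frac9{16}\epsilon^2-\frac12\epsilon^2=\frac{\epsilon^2}{16}.$$
The function $a(u)a(v)$ is a signed sum of four indicators of sets in $\mathcal R_d$. Combining (4), (7), (8) and (9),
$$\frac{\pi_1\pi_2}{16}\epsilon^2\le C\Gamma_d+C\epsilon\sqrt{\Gamma_d}.$$
One of the two terms on the right is at least half the left side. In either case $\Gamma_d\ge c\epsilon^2$. $\square$

## Appendix C. Proof of Theorem 1: level and power

Throughout, define the $n$ pairs from the infinite trajectory. Accepting when $\tau_{15n+1}>T$ can only reduce the rejection probability.

**Level.** Under $H_0$, the variables $X_i,Y_i$ are independent and identically distributed. Exchanging the members of any subset of the pairs preserves their joint law. Conditionally on the unordered pairs, the observed statistic is thus distributed as $\Lambda(\sigma)$ with uniform $\sigma$. The fraction in Step III is therefore a valid $p$-value.

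**A bound on the critical value.** Unions of $d$ intervals have VC dimension $2d$. By Sauer's lemma, $\mathcal R_d$ cuts out at most
$$(16e)^{4d}(32d+1)<2^{32d}$$
subsets of any $32d$ points. Its VC dimension is therefore below $32d$.

We use Dudley's bound (see Vershynin, 2018, Section 8.3). For a class of sets of VC dimension at most $v\geq1$, fixed points $x_1,\dots,x_n$, and independent uniform signs,
$$\mathbb E_\sigma\sup_R\Big|\sum_i\sigma_i\mathbf 1_R(x_i)\Big|\le C_0\sqrt{vn},$$
with a universal constant $C_0$.

Let $M_d(\sigma)$ be the inner maximum in Definition 2. For any data, $\mathbb E_\sigma M_d\le2C_0\sqrt{32dn}$. Changing one sign changes $M_d$ by at most two, so the bounded differences inequality gives
$$\mathbb P_\sigma\big(M_d\ge\mathbb E_\sigma M_d+t\sqrt{nd}\big)\le e^{-t^2d/2}.$$
With $t^2=2\log(1+1/\gamma)$, these bounds sum over $d\ge1$ to $\gamma$. Put $c_\gamma=2C_0\sqrt{32}+t$. For every data set,
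$$\mathbb P_\sigma\big(\Lambda(\sigma)\ge c_\gamma\big)\le\gamma. \tag{10}$$
So Step III rejects whenever $\Lambda(1,\dots,1)\ge c_\gamma$.

**Power.** Since $\|\delta\|_1\le2$, the assumed bound on $T$ ensures $n\ge c_0T/2\ge1$ when $C$ is large. By Proposition 1 and Markov's inequality, a small $c_0$ gives $\mathbb P(\tau_{15n+1}>T)\le\gamma/2$.

Let $d=D(\delta)$. Lemma 1 provides a nonrandom $R\in\mathcal R_d$ with $|\nu(R)|\ge c\|\delta\|_1^2$. Each variable $\mathbf 1_R(X_i)-\mathbf 1_R(Y_i)$ has mean $\nu(R)$ and variance at most one. By Chebyshev's inequality, with probability at least $1-\gamma/2$,
$$\Lambda(1,\dots,1)\ge c\|\delta\|_1^2\sqrt{n/d}-\sqrt{2/\gamma}.$$
This exceeds $c_\gamma$ when $T\|\delta\|_1^4\ge Cd$. $\square$

**Remark 3** (Computation). Suppose $\|P_d\delta\|_1\ge\frac34\|\delta\|_1$, as it is in both parts of Theorem 3. Appendix B then needs only sets $(A\times A')\cap Q$, where $A,A'$ are unions of cells from $B_1,\dots,B_d,(1,\infty)$ and
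$$Q=\{x_1\le u\le x_2,\ v\ge x_3,\ u+v\ge x_4\}.$$
The sets $Q$ have polynomially many traces on the data. For each trace and each $d\le n$, maximizing over $A,A'$ is a matrix cut-norm problem. Alon and Naor (2006) approximate the cut norm within a universal factor in polynomial time. Rejecting when the resulting lower approximation to the restricted scan reaches $c_\gamma$ has level $\gamma$, by (10) and sign symmetry. The power argument applies with a larger constant.

## Appendix D. Lower bounds

### D.1 An overlap inequality

Fix the null parameter in Theorem 2. Let $F(t)=\alpha_0^{-1}\int_0^t\phi_0$, and put $\omega_1=\pi_2$ and $\omega_2=-\pi_1$. For $\psi:[0,1]\to[-1,1]$ with $\int\psi=0$, define
$$\phi_z^\psi=\phi_0\,\big(1+\omega_z\,\psi\circ F\big). \tag{11}$$
Both functions are nonnegative, are at most $2\phi_0$, and have integral $\alpha_0$. Their difference is $\phi_0\cdot(\psi\circ F)$, with $L^1$ norm $\alpha_0\|\psi\|_1$.

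**Lemma 2.** *There are constants $\theta_0\in(0,1]$ and $C_1$ with the following property. For $T\ge1$, the data are a function of a larger observation whose likelihood ratios $L_\psi$, relative to the null, satisfy*
$$\mathbb E_0L_\psi L_{\psi'}\le\exp\big\{C_1T(x^2+q|x|)\big\},\qquad x=\int_0^1\psi\psi',$$
*whenever $\|\psi\|_\infty,\|\psi'\|_\infty\le\theta_0$.*

*Proof.* Describe a cluster by its root time, its ordered family tree, its edge lags $u_e$, its source, and a disclosure indicator for each event. Let $m$ be its number of edges. Keep the clusters whose root time lies in $[-m,T]$; no other cluster can meet $[0,T]$. Reveal everything about the retained clusters, except the source of those with no disclosed event.

This observation determines the data. It is a Poisson process whose intensity has finite mass $\mu(T+\mathbb Em)$. Because all branching ratios equal $\alpha_0$, the joint intensity of root time, tree, source and disclosure indicators does not depend on $\psi$. Given the other three, the source is $z$ with probability $\pi_z$.

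Relative to the null intensity $\Pi_0$, the intensity under $\psi$ has density
$$\ell_\psi=\begin{cases}\prod_e\big(1+\omega_z\psi(F(u_e))\big),&\text{if source }z\text{ is revealed},\\[2pt] \sum_z\pi_z\prod_e\big(1+\omega_z\psi(F(u_e))\big),&\text{otherwise.}\end{cases}$$
The total masses agree, so $L_\psi$ is the product of $\ell_\psi$ over the clusters. The Poisson exponential formula gives
$$\mathbb E_0L_\psi L_{\psi'}=\exp\int(\ell_\psi\ell_{\psi'}-1)\,d\Pi_0 .$$

Under the null, the $F(u_e)$ are independent uniform variables. Condition on the root time, the tree and the disclosure indicators. If the source is revealed, the mean of $\ell_\psi\ell_{\psi'}-1$ is
$$\sum_z\pi_z(1+\omega_z^2x)^m-1\le m|x|(1+|x|)^m .$$
If it is not revealed, the mean is
$$\sum_{z,z'}\pi_z\pi_{z'}(1+\omega_z\omega_{z'}x)^m-1\le m^2x^2(1+|x|)^m,$$
because the linear term $mx(\sum_z\pi_z\omega_z)^2$ vanishes.

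Given $m$, the source is revealed with probability at most $q(m+1)$. Also $T+m\le T(1+m)$ and $|x|\le\theta_0^2$. The exponent is therefore at most
$$\mu T\,(q|x|+x^2)\;\mathbb E\big[(1+m)^3(1+\theta_0^2)^m\big].$$
The variable $m$ is stochastically dominated by the size of a Poisson$(\bar\alpha)$ Galton–Watson tree, which has an exponential tail. The expectation is thus bounded for small $\theta_0$. $\square$

**Lemma 3.** *Let $b_1,\dots,b_k$ be functions on $[0,1]$ that are nonzero on disjoint sets, with zero integrals, equal $L^2$ norms, and $|b_j|\le\theta\le\theta_0$. There is a constant $c_2$ such that, if $T\ge1$ and*
$$(\sqrt T+qT)\theta^2\le c_2\sqrt k,$$
*then every test of level $\gamma$ at the null has power at most $2\gamma$ at some alternative (11) with $\psi=\sum_j\sigma_jb_j$, $\sigma_j=\pm1$.*

*Proof.* Let $\bar L$ be the average likelihood ratio over uniform signs. For independent sign vectors $\sigma,\sigma'$, put $\xi=k^{-1/2}\sum_j\sigma_j\sigma_j'$. Since $\|b_j\|_2^2\le\theta^2/k$, the overlap satisfies $|x|\le\theta^2|\xi|/\sqrt k$. Lemma 2 gives
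$$\mathbb E_0\bar L^2\le\mathbb E\exp\big(C_1c_2^2\xi^2+C_1c_2|\xi|\big).$$
We have $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all real $t$, and hence $\mathbb Ee^{t\xi^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Using $|\xi|\le(1+\xi^2)/2$, we obtain $\mathbb E_0\bar L^2\le1+\gamma^2$ for small $c_2$. By Cauchy–Schwarz, the average power exceeds the null rejection probability by at most $(\mathbb E_0\bar L^2-1)^{1/2}\le\gamma$. $\square$

### D.2 Proof of Theorem 2

A longer record can only help, so take $T$ equal to its stated upper bound. For $\epsilon\le c\le1$, this value is at least one. Set
$$k=\lfloor d/2\rfloor,\qquad \theta=\frac{\epsilon d}{2k\alpha_0}\le\frac{3\epsilon}{2\alpha_0},\qquad b_j=\theta\big(\mathbf 1_{B_{2j-1}}-\mathbf 1_{B_{2j}}\big).$$
Every resulting alternative has $\|\delta\|_1=\epsilon$. Since $F$ is monotone, it also has $D(\delta)\le d$. If $\phi_0$ is constant, then $F(t)=t$ and both triggering functions are constant on the bins.

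Finally, $(\sqrt T+qT)\epsilon^2\le(\sqrt c+c)\sqrt d$ and $d\le3k$. Lemma 3 applies when $c$ is small. $\square$

### D.3 Proof of Proposition 3

Take $\phi_0\equiv\alpha_0=\bar\alpha/2$. Choose $j$ uniformly from $\{1,\dots,J\}$, and then draw the perturbation of Section D.2 with $d=2^j$ and $\epsilon=\epsilon_j$. Let $\bar L$ be the average likelihood ratio.

Perturbations with different $j$ belong to different Haar levels. Their overlap is zero, so Lemma 2 bounds their contribution by one. For equal $j$, use $x^2+|x|\le2|x|$. For small $c$, the contribution is at most
$$\mathbb E\exp\big(\sqrt{\log J}\,|\xi|\big)\le2\sqrt J .$$
Thus $\mathbb E_0\bar L^2\le1+2/\sqrt J\le1+\gamma^2$ for large $J$. The average power of a level-$\gamma$ test is at most $2\gamma<1-\gamma$. $\square$

## Appendix E. Minimax rates with partial labels

### E.1 A test using the disclosed labels

We apply a standard binned two-sample statistic to the first gaps; compare Arias-Castro et al. (2018).

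**Lemma 4.** *Assume (A) and $\phi_1,\phi_2\le M$. For each $d$ and $q>0$, there is a test of level $\gamma$ whose power is at least $1-\gamma$ whenever $qT\|P_d\delta\|_1^2\ge C\sqrt d$.*

*Proof.* Let $n'=\lfloor c_1qT\rfloor$ and $n=\lfloor c_0T\rfloor$, with $c_1\le c_0$. We may assume $n'\ge2$; otherwise the test accepts, and the power condition is void for large $C$.

For each $z$, take the first $n'$ triples whose first event has disclosed source $z$. Their first gaps $U_i^{(z)}$ form two independent i.i.d. samples, with survival functions $S_z$ and densities at most $\mu+M$. Accept if these samples are incomplete at time $T$.

The index of the last triple required for source $z$ has mean $n'/(q\pi_z)$. For small $c_1$, both indices are at most $5n$ with probability at least $1-\gamma/4$. As $\mathbb P(\tau_{15n+1}>T)\le\gamma/2$, the samples are complete with probability at least $1-3\gamma/4$. The calculations below refer to the samples from the infinite trajectory.

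Let $\zeta_i\in\mathbb R^d$ have coordinates $\mathbf 1_{B_j}(U_i^{(1)})-\mathbf 1_{B_j}(U_i^{(2)})$. Put
$$\beta=\mathbb E\zeta_1,\qquad \widehat Q=\frac1{n'(n'-1)}\sum_{i\ne l}\langle\zeta_i,\zeta_l\rangle .$$
The density bound gives $\mathbb E\langle\zeta_1,v\rangle^2\le C\|v\|_2^2/d$ for every $v\in\mathbb R^d$. Also $\|\zeta_i\|_2^2\le2$. The variance formula for a U-statistic yields
$$\mathbb E\widehat Q=\|\beta\|_2^2,\qquad \operatorname{Var}\widehat Q\le\frac{C\|\beta\|_2^2}{n'd}+\frac C{n'^2d}. \tag{12}$$

To relate $\beta$ to $\delta$, write $s_{zj}=S_z(j/d)\ge e^{-\mu-1}$ and $p_{zj}=s_{z,j-1}-s_{zj}$. Then $\beta_j=p_{1j}-p_{2j}$ and $|s_{1j}-s_{2j}|\le\|\beta\|_1$. Hence
$$\Big|\int_{B_j}\delta\Big|=\Big|\log\Big(1+\frac{p_{1j}}{s_{1j}}\Big)-\log\Big(1+\frac{p_{2j}}{s_{2j}}\Big)\Big|\le C|\beta_j|+Cp_{2j}\|\beta\|_1 .$$
Summing over $j$ gives $\|P_d\delta\|_1\le C\|\beta\|_1\le C\sqrt d\,\|\beta\|_2$.

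Reject when $\widehat Q>C_2/(n'\sqrt d)$. Under $H_0$ we have $\beta=0$, so (12) and Chebyshev's inequality give level $\gamma$ for large $C_2$. The power condition implies $\|\beta\|_2^2\ge C_3/(n'\sqrt d)$, where $C_3$ can be made arbitrarily large. By (12), the threshold is then exceeded with probability at least $1-\gamma/4$. $\square$

### E.2 Proof of Theorem 3

**Histograms.** Here $P_d\delta=\delta$. Theorem 1 and Lemma 4 give the two upper bounds. Theorem 2 with $\phi_0\equiv\bar\alpha/2$ gives the lower bound, since its alternatives are bounded by $\bar\alpha<M$.

**Hölder lower bound.** Use the same $\phi_0$. Fix a smooth function $b$ with compact support in $(0,1)$, $\int b=0$ and $\|b\|_\infty=1$. Set
$$k=\big\lceil(\sqrt T+qT)^{2/(4s+1)}\big\rceil,\qquad b_j(u)=c_3k^{-s}\,b(ku-j+1),\quad j\le k.$$
For small $c_3$, all the resulting functions (11) lie in $\mathcal H^s(M)$. With $\theta=c_3k^{-s}$ we have $(\sqrt T+qT)\theta^2\le c_3^2\sqrt k$, so Lemma 3 applies. The separation is $\alpha_0c_3\|b\|_1k^{-s}$, which has the required order.

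**Hölder upper bound.** Let
$$\epsilon=C_*(\sqrt T+qT)^{-2s/(4s+1)},$$
and suppose $\|\delta\|_1\ge\epsilon$. We may assume $\epsilon<2$, since otherwise there are no alternatives.

Put $k=\lceil(32M/\epsilon)^{1/s}\rceil$. Taylor expansion on $k$ equal intervals gives a piecewise polynomial $p$ of degree at most $s_0$ with
$$\|\delta-p\|_1\le2Mk^{-s}\le\|\delta\|_1/16 .$$
By equivalence of norms on polynomials and scaling, $\int|p'|\le C_sk\int|p|$ on each interval, for some $C_s\ge1$. Take $d=k\lceil16C_s\rceil$, so that $d\le C\epsilon^{-1/s}$. On each of the $d$ bins, $\int|p-P_dp|\le d^{-1}\int|p'|$. Summing gives $\|p-P_dp\|_1\le\|p\|_1/16$. Since $P_d$ is a contraction in $L^1$,
$$\|P_d\delta\|_1\ge\Big[\Big(\frac{15}{16}\Big)^2-\frac1{16}\Big]\|\delta\|_1\ge\frac34\|\delta\|_1 .$$
In particular $D(\delta)\le d$. By the choice of $\epsilon$,
$$\max\{\sqrt T,qT\}\,\frac{\epsilon^2}{\sqrt d}\ge c\,C_*^{\,2+1/(2s)} .$$
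Take $C_*$ large. If $\sqrt T\ge qT$, Theorem 1 applies; otherwise Lemma 4 applies. At $q=0$, only Algorithm 1 is used, and it does not depend on $d$, $s$, $M$ or $\epsilon$. $\square$
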